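\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{example}{\indent Example}[section]

\newcommand{\code}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\rrr}{\mathfrak{R}}
\newcommand{\rrrm}{\mathfrak{R}^{-}}
\newcommand{\bldb}{{\boldsymbol{b}}}
\newcommand{\bldf}{{\boldsymbol{f}}}
\newcommand{\bldk}{{\boldsymbol{k}}}
\newcommand{\bldu}{{\boldsymbol{u}}}
\newcommand{\bldw}{{\boldsymbol{w}}}
\newcommand{\bldz}{{\boldsymbol{z}}}
\newcommand{\bldkappa}{{\boldsymbol{\kappa}}}
\newcommand{\bldsigma}{{\boldsymbol{\sigma}}}
\newcommand{\bldXi}{{\boldsymbol{\Xi}}}
\newcommand{\qed}{\hspace*{\fill}$\square$\smallskip}

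\begin{document}

\title{A Short Proof of Polytope Equivalence for
Linear-Programming Decoding of Non-Binary Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Skachek, Flanagan, Byrne and Greferath introduced a compact polytope for
linear-programming decoding of codes over finite rings, and used network
flows to show that it gives the same decoder as the standard polytope.
We give a short, self-contained proof, which consists of one rescaling
and one perturbation along a cycle. It applies to their polytope
unchanged when the non-zero parity-check entries are units, and so over
every finite field. It applies over every finite ring once one
constraint is corrected. Without the correction the equivalence can
fail, and we give an exact criterion for it to hold.
\end{abstract}

\section{Introduction}

Linear-programming (LP) decoding was developed for binary codes
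in~\cite{Feldman} and for codes over rings in~\cite{FSBG}. The polytope
$\cQ$ of~\cite{FSBG} has a variable for every local codeword, so its
size is exponential in the check degree. In~\cite{SFBG} (see
also~\cite{FSBG-journal}), local codewords were grouped by composition,
following the binary constructions of~\cite{Yannakakis}
and~\cite[Appendix II]{Feldman}. For a fixed ring this gives a polytope
$\cU$ of polynomial size. The main theorem of~\cite{SFBG} is that $\cU$
and $\cQ$ have the same projection onto the symbol variables.

The proof in~\cite{SFBG} clears denominators and extracts words one at a
time by induction. Each word comes from a maximum flow, which must then
be rerouted through certain critical vertices. The words are finally
lifted to local codewords, and the two inclusions are verified
separately. We use none of these steps. We show directly that the
constraints of a single check have integral vertices, and this gives
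both inclusions at once. The only outside fact needed is that a bounded
polyhedron is the convex hull of its vertices.

Both ingredients are classical. The rescaling comes from Balas's
description of a union of polytopes~\cite{Balas}, and the cycle
perturbation is the textbook proof of Birkhoff's
theorem~\cite{Birkhoff},~\cite[Theorem 18.1]{Schrijver}. The closest
related result in coding is~\cite[Theorem 2]{Liu-Draper}, where the
convex hull of the words of one composition is deduced from Birkhoff's
theorem by duplicating rows. Our observation is that no such reduction
is needed: the constraints of $\cU$ already describe a bipartite
multigraph, in which zero divisors merely create parallel edges.

Zero divisors do require a correction to one constraint of~\cite{SFBG},
since the theorem as printed there fails over $\mathbb{Z}_4$.
Section~\ref{sec:main} proves the theorem with the corrected constraint,
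which is identical to the printed one when the non-zero parity-check
entries are units. Section~\ref{sec:zero} gives the counterexample and
recovers every case in which the printed statement is true.

\section{Linear-programming Decoding}

Let $\rrr$ be a finite ring with identity, not necessarily commutative,
and put $\rrrm=\rrr\setminus\{0\}$. Let $\cH$ be a parity-check matrix
over $\rrr$, with columns indexed by $\cI$ and rows by $\cJ$. Write
$\cI_j$ for the support of row $j$ and $d_j=|\cI_j|$. Zero rows place no
condition on the symbol variables, so we assume $d_j\ge1$. The local
code of check $j$ is
\[
\code_j=\Big\{\bldb\in\rrr^{\cI_j}\;:\;
\sum_{i\in\cI_j}b_i\cH_{j,i}=0\Big\}\;.
\]

The decoder minimizes a linear cost, determined by the channel output,
in the symbol variables
$\bldf=(f_i^{(\beta)})_{i\in\cI,\,\beta\in\rrrm}$. Its feasible region
$\cQ$ consists of the pairs $(\bldf,\bldw)$ such that, for every
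$j\in\cJ$,
\begin{gather}
w_{j,\bldb}\ge0\quad(\bldb\in\code_j)\;,\qquad
\sum_{\bldb\in\code_j}w_{j,\bldb}=1\;,\label{eq:Q1}\\
f_i^{(\beta)}=\sum_{\bldb\in\code_j,\;b_i=\beta}w_{j,\bldb}
\quad(i\in\cI_j,\;\beta\in\rrrm)\;.\label{eq:Q2}
\end{gather}
A bar denotes projection onto $\bldf$.

For $\bldb\in\rrr^{\cI_j}$, let $\bldXi(\bldb)$ be the array indexed by
$\cI_j\times\rrrm$ whose $(i,\beta)$ entry is $1$ if $b_i=\beta$ and $0$
otherwise. Then (\ref{eq:Q1}) and (\ref{eq:Q2}) say that
$\bldf\in\bar\cQ$ if and only if, for every $j$, the restriction of
$\bldf$ to $\cI_j$ lies in
\[
\cK_j=\operatorname{conv}\{\bldXi(\bldb)\;:\;\bldb\in\code_j\}\;.
\]

\section{The Compact LP Description}
\label{sec:main}

The \emph{composition} $\bldkappa_j(\bldb)$ of a word
$\bldb\in\rrr^{\cI_j}$ is the vector with entries
\[
(\bldkappa_j(\bldb))_\alpha=
|\{i\in\cI_j\;:\;b_i\cH_{j,i}=\alpha\}|\qquad(\alpha\in\rrrm)\;.
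\]
Let $\cT_j=\bldkappa_j(\code_j)$. The composition of $\bldb$ determines
the sum $\sum_i b_i\cH_{j,i}$, and so
\begin{equation}
\bldb\in\code_j\quad\Longleftrightarrow\quad
\bldkappa_j(\bldb)\in\cT_j\;.\label{eq:T}
\end{equation}
In~\cite{SFBG}, $\cT_j$ is also described as the set of non-negative
integer vectors $\bldk$ with $\sum_\alpha k_\alpha\alpha=0$ and
$\sum_\alpha k_\alpha\le d_j$. That set satisfies (\ref{eq:T}) too, and
our proofs are valid for either choice.

The polytope $\cU$ consists of the triples $(\bldf,\bldsigma,\bldz)$
that satisfy the following for all $j\in\cJ$, with the free indices
ranging over $i\in\cI_j$, $\bldk\in\cT_j$ and $\alpha,\beta\in\rrrm$:
\begin{gather}
f_i^{(\beta)}=\sum_{\bldk\in\cT_j}z_{i,j,\bldk}^{(\beta)}\;,
\label{eq:U1}\\
\sum_{\bldk\in\cT_j}\sigma_{j,\bldk}=1\;,\label{eq:U2}\\
\sum_{i\in\cI_j,\;\beta\in\rrrm,\;\beta\cH_{j,i}=\alpha}
z_{i,j,\bldk}^{(\beta)}=k_\alpha\,\sigma_{j,\bldk}\;,\label{eq:U3}\\
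z_{i,j,\bldk}^{(\beta)}\ge0\;,\label{eq:U4}\\
\sum_{\beta\in\rrrm}z_{i,j,\bldk}^{(\beta)}\le\sigma_{j,\bldk}\;.
\label{eq:U5}
\end{gather}
These are constraints (7)--(11) of~\cite{SFBG}, except that the sum in
(\ref{eq:U5}) there omits the elements $\beta\in\rrrm$ with
$\beta\cH_{j,i}=0$. No such element exists when $\cH_{j,i}$ is a unit.

For fixed $j$, let $\cU_j$ be the set of values of the variables
$\sigma_{j,\bldk}$ and $z_{i,j,\bldk}^{(\beta)}$ that satisfy
(\ref{eq:U2})--(\ref{eq:U5}). We call the variables that share an index
$\bldk$ \emph{block} $\bldk$. By (\ref{eq:U2}), (\ref{eq:U4}) and
(\ref{eq:U5}),
\begin{equation}
0\le z_{i,j,\bldk}^{(\beta)}\le\sigma_{j,\bldk}\le1\;.
\label{eq:bounds}
\end{equation}
Hence $\cU_j$ is bounded, and block $\bldk$ vanishes whenever
$\sigma_{j,\bldk}=0$.

\begin{proposition}
\label{prop:integral}
For every $j\in\cJ$, all vertices of $\cU_j$ are integral.
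\end{proposition}

We first deduce the main result, and then prove the proposition.

\begin{theorem}
\label{thm:main}
For any matrix $\cH$ over a finite ring, the polytope $\cU$ defined by
(\ref{eq:U1})--(\ref{eq:U5}) satisfies $\bar\cU=\bar\cQ$. In particular,
any cost that depends only on $\bldf$ has the same minimum, and the same
minimizers $\bldf$, over $\cU$ as over $\cQ$.
\end{theorem}

\emph{Proof:} Fix $j\in\cJ$.
\begin{enumerate}
\item
An integral point satisfies (\ref{eq:U2}), (\ref{eq:U4}) and
(\ref{eq:U5}) exactly when it has a single non-zero block $\bldk$, in
which $\sigma_{j,\bldk}=1$ and the $z$-variables form $\bldXi(\bldb)$
for some word $\bldb$. For such a point, (\ref{eq:U3}) reads
$\bldkappa_j(\bldb)=\bldk$. So by (\ref{eq:T}), the integral points of
$\cU_j$ correspond to the words $\bldb\in\code_j$. The right-hand side
of (\ref{eq:U1}) is a linear map which sends the point of $\bldb$ to
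$\bldXi(\bldb)$.
\item
By Proposition~\ref{prop:integral}, $\cU_j$ is the convex hull of these
points, so its image under this map is $\cK_j$. Different checks share
no auxiliary variables. Thus $\bldf\in\bar\cU$ if and only if its
restriction to each $\cI_j$ lies in $\cK_j$, that is, if and only if
$\bldf\in\bar\cQ$. \qed
\end{enumerate}

\subsection*{Proof of Proposition~\ref{prop:integral}}

Let $\bldu$ be a vertex of $\cU_j$.

\subsubsection*{Only one block is non-zero}
For each $\bldk$ with $\sigma_{j,\bldk}>0$, form $\bldu_\bldk$ by
dividing block $\bldk$ of $\bldu$ by $\sigma_{j,\bldk}$ and setting the
other blocks to zero. Each of the constraints
(\ref{eq:U3})--(\ref{eq:U5}) is homogeneous and involves only one block,
so $\bldu_\bldk\in\cU_j$. The vertex $\bldu$ is the convex combination
$\sum\sigma_{j,\bldk}\bldu_\bldk$, and therefore equals some
$\bldu_\bldk$. Fix this $\bldk$, so that $\sigma_{j,\bldk}=1$.

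\subsubsection*{This block is integral}
Take the bipartite multigraph with sides $\cI_j$ and $\rrr$ that has,
for each $i\in\cI_j$ and $\beta\in\rrr$, an edge $(i,\beta)$ joining $i$
to $\beta\cH_{j,i}$. For $\beta\neq0$, give this edge the weight
$z_{i,j,\bldk}^{(\beta)}$, and give $(i,0)$ the slack in (\ref{eq:U5}).
This identifies the points of $\cU_j$ having $\sigma_{j,\bldk}=1$ with
the non-negative weightings whose total is $1$ at each node
$i\in\cI_j$ and $k_\alpha$ at each node $\alpha\in\rrrm$. The total at
the remaining node $0\in\rrr$ is then $d_j-\sum_\alpha k_\alpha$.

All these totals are integers, so no node meets exactly one edge of
non-integral weight. If $\bldu$ has any such edges, they therefore
contain a cycle, possibly a pair of parallel edges. The cycle has even
length because the graph is bipartite. Let $\varepsilon>0$ be its least
weight. Adding and subtracting $\varepsilon$ alternately around the
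cycle preserves non-negativity and every total. The two ways of doing
this give distinct points of $\cU_j$ with midpoint $\bldu$, which is
impossible for a vertex. Hence $\bldu$ is integral. \qed

\section{Rings with Zero Divisors}
\label{sec:zero}

We now return to the system as printed in~\cite{SFBG}. Denote by
$\cU^\circ$ the polyhedron obtained from $\cU$ on replacing
(\ref{eq:U5}) by
\begin{equation}
\sum_{\beta\in\rrrm,\;\beta\cH_{j,i}\neq0}z_{i,j,\bldk}^{(\beta)}
\le\sigma_{j,\bldk}\;.\label{eq:printed}
\end{equation}
By (\ref{eq:Q1}) and (\ref{eq:Q2}), every $\bldf\in\bar\cQ$ satisfies
\begin{equation}
\sum_{\beta\in\rrrm}f_i^{(\beta)}\le1
\qquad(j\in\cJ,\;i\in\cI_j)\;.\label{eq:simplex}
\end{equation}
A point of $\bar\cU^\circ$ need not do so, even over a quasi-Frobenius
ring, which is the setting of~\cite{SFBG}.

\begin{example}
Let $\rrr=\mathbb{Z}_4$ and $\cH=(2\;\;2)$, and let $\bldk$ be the
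composition of the codeword $(1,1)$. Put
\[
\sigma_{1,\bldk}=z_{1,1,\bldk}^{(1)}=z_{2,1,\bldk}^{(1)}
=z_{1,1,\bldk}^{(2)}=1\;,
\]
set the other auxiliary variables to zero, and define $\bldf$ by
(\ref{eq:U1}). Since $2\cdot2=0$, the variable $z_{1,1,\bldk}^{(2)}$
occurs in neither (\ref{eq:U3}) nor (\ref{eq:printed}), and the point
lies in $\cU^\circ$. It even satisfies (\ref{eq:bounds}). However,
$f_1^{(1)}+f_1^{(2)}=2$, so $\bldf\notin\bar\cQ$.
\end{example}

Violation of (\ref{eq:simplex}) is the only obstruction.

\begin{proposition}
\label{prop:printed}
For any matrix $\cH$ over a finite ring, $\bar\cQ$ is the set of those
$\bldf\in\bar\cU^\circ$ that satisfy (\ref{eq:simplex}). Hence
$\bar\cU^\circ=\bar\cQ$ if and only if (\ref{eq:simplex}) holds
throughout $\bar\cU^\circ$. This is the case whenever each non-zero
column of $\cH$ contains a unit.
\end{proposition}

\emph{Proof:} Theorem~\ref{thm:main} gives
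$\bar\cQ=\bar\cU\subseteq\bar\cU^\circ$, and (\ref{eq:simplex}) holds on
$\bar\cQ$. Conversely, take a point of $\cU^\circ$ that satisfies
(\ref{eq:simplex}), and fix $j\in\cJ$ and $i\in\cI_j$. Let
$A=\{\beta\in\rrrm:\beta\cH_{j,i}=0\}$, and let $s_\bldk\ge0$ be the
slack in (\ref{eq:printed}). By (\ref{eq:U1}), (\ref{eq:U2}) and
(\ref{eq:simplex}),
\[
s:=\sum_{\bldk\in\cT_j}s_\bldk
=1-\sum_{\beta\in\rrrm\setminus A}f_i^{(\beta)}
\ge\sum_{\beta\in A}f_i^{(\beta)}\;.
\]
For $\beta\in A$, replace $z_{i,j,\bldk}^{(\beta)}$ by
$f_i^{(\beta)}s_\bldk/s$. If $s=0$, then these $f_i^{(\beta)}$ vanish,
and we use the value $0$. The new values respect (\ref{eq:U1}) and
(\ref{eq:U4}), and they do not occur in (\ref{eq:U2}) or (\ref{eq:U3}).
Their sum over $A$ is at most $s_\bldk$, which gives (\ref{eq:U5}).
Doing this for all $j$ and $i$ yields a point of $\cU$ with the same
$\bldf$, so $\bldf\in\bar\cQ$ by Theorem~\ref{thm:main}.

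Finally, if $\cH_{j,i}$ is a unit, then summing (\ref{eq:printed}) over
$\bldk$ gives (\ref{eq:simplex}) for column $i$. \qed

\end{document}
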